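# Factorization and Frequency Response Conditions for Physical Realizability with only Direct Feedthrough Quantum Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a strictly proper transfer function matrix of even size and even McMillan degree has a minimal realization as a quantum system with only direct feedthrough noise. A necessary and sufficient J-spectral factorization condition is given, with no assumption on poles or zeros. It corrects a theorem of Thien, Vuglar and Petersen and removes both of its assumptions. We then give a frequency response test, consisting of a signature condition and a Pfaffian condition. The test is necessary and sufficient for approximation by realizable systems of the same degree. Outside a proper algebraic set, it is also necessary and sufficient for exact realizability. It runs in polynomial time, whereas deciding exact realizability is NP-hard when the number of channels is unrestricted.

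## I. INTRODUCTION

A coherent feedback controller is itself a quantum system, so its equations must preserve the canonical commutation relations. James, Nurdin and Petersen [1] characterized the linear systems with this property, which are called physically realizable. They also showed that a strictly proper controller can always be implemented if enough vacuum noises are added. One noise per output, the direct feedthrough noise, is unavoidable. Further noises can degrade performance, so one would like to know when none is needed.

Vuglar and Petersen [2] related this question to nonsingular skew-symmetric solutions of a Riccati equation, which they sought in the stable subspace of an associated matrix $H$. Thien, Vuglar and Petersen [3, Theorem 4] stated that realizability is equivalent to the existence of a J-spectral factorization, provided that the transfer function is stable and none of its poles is an eigenvalue of $H$. They also asked for a necessary and sufficient frequency response condition, under a suitably extended notion of realizability. Frequency domain criteria are known when the transfer function between *all* input and output fields is prescribed [4], [5]. Here only one block is prescribed.

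In this work, we prove four results for transfer function matrices of even size and even degree. As in [3], realizations are required to be minimal.

1. Realizability is equivalent to a J-spectral factorization subject to a degree condition and a rank condition (Theorem 2). Neither assumption of [3] is needed. The factorization conditions of [3] have to be changed, since they are not sufficient even under the assumptions made there (Example 1).
2. Two conditions, involving no unknown factor, characterize the limits of realizable transfer function matrices of the same degree (Theorem 3). This answers the question of [3], with approximate realizability as the extended notion.
3. Outside a proper algebraic set, the same conditions characterize exact realizability. All realizations are then obtained by factoring one scalar polynomial, and we count them (Theorem 4).
4. The two conditions can be checked in polynomial time. Exact realizability is NP-hard, even under the assumptions of [3], if the number of channels may grow (Theorem 5). Thus no polynomial time test covers the whole exceptional set unless P = NP.

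Several of our tools are classical. Theorem 2 uses the correspondence between Riccati solutions and factors [6], [7], and a kernel identity from the theory of J-unitary functions [8]. Lemma 3 is a version of known existence criteria for invariant Lagrangian subspaces; compare [9], [10]. Signature conditions also occur in the theory of nonsquare J-symmetric factorization [11]. Lagrangian subspaces of a symmetric form fall into two families, and this geometry was applied to pole placement in [12]. The main new steps are the Pfaffian obstruction to realizability, the perturbation argument for Theorem 3 and the reduction for Theorem 5.

Section II sets out the model and proves three lemmas. Section III contains the main results, Section IV gives examples, and Section V concludes.

## II. BACKGROUND AND PRELIMINARY RESULTS

### A. Quantum Linear Systems

Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and $\Theta=\mathrm{diag}(J,\dots,J)$, with size determined by the context. We consider quantum stochastic differential equations

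$$dx=Ax\,dt+B\,du+B_v\,dv,\qquad dy=Cx\,dt+dv. \tag{1}$$

The vector $x$ contains $n$ self-adjoint variables with $[x_j,x_h]=2i\Theta_{jh}$. The input $u$ has $n_u$ components. The output $y$ and the direct feedthrough vacuum noise $v$ each have $n_y$ components. Throughout, $n,n_u,n_y$ are positive even integers.

Matrices, subspaces and rational functions are real unless stated otherwise. We write $G^\sim(s)=G(-s)^T$, and $\dagger$ denotes the conjugate transpose. The signature, $\mathrm{sig}$, of a Hermitian matrix is its number of positive eigenvalues minus its number of negative eigenvalues. The Pfaffian is normalized by $\mathrm{Pf}\,\Theta=1$.

### B. Physical Realizability

By [1, Theorem 3.4], the system (1) is physically realizable exactly when

$$A\Theta+\Theta A^T+B\Theta B^T+B_v\Theta B_v^T=0,\qquad B_v=\Theta C^T\Theta. \tag{2}$$

Let $G$ be a strictly proper $n_y\times n_u$ transfer function matrix of McMillan degree $n$.

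**Definition 1** ([3]). We call $G$ *physically realizable with only direct feedthrough quantum noise*, or briefly *realizable*, if (2) holds for some minimal realization $G(s)=C(sI-A)^{-1}B$ and some $B_v$.

Fix any minimal realization $(A,B,C)$, and put $S=B\Theta B^T$ and $Q=C^T\Theta C$.

**Theorem 1** ([2], [3, Theorem 2]). *$G$ is realizable if and only if*

$$A^TX+XA-XSX+Q=0 \tag{3}$$

*has a nonsingular skew-symmetric solution.*

Indeed, eliminating $B_v$ from (2) gives (3) with $X=\Theta$. Hence $(TAT^{-1},TB,CT^{-1})$ is physically realizable exactly when $X=T^T\Theta T$ solves (3). The nonsingular skew-symmetric solutions therefore classify the minimal physical realizations up to symplectic changes of variables.

Define

$$H=\begin{bmatrix}A&-S\\-Q&-A^T\end{bmatrix},\quad E=\begin{bmatrix}0&I\\I&0\end{bmatrix},\quad \Omega=-EH=\begin{bmatrix}Q&A^T\\-A&S\end{bmatrix}. \tag{4}$$

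The matrix $\Omega$ is skew-symmetric. Let $a(s)=\det(sI-A)$ be the pole polynomial of $G$, and put

$$\Phi_J(s)=\Theta-G^\sim(s)\Theta G(s), \tag{5}$$

$$\chi(s)=a(s)a(-s)\det\Phi_J(s),\qquad \psi(s)=a(s)\,\mathrm{Pf}\big(\Theta-G(s)^T\Theta G(s)\big). \tag{6}$$

These functions depend only on $G$.

**Lemma 1.** *The functions $\chi$ and $\psi$ are polynomials, with*

$$\chi(s)=\det(sI-H),\qquad \psi(0)=(-1)^{n/2}\,\mathrm{Pf}\,\Omega .$$

*If $\omega$ is real and $a(i\omega)\ne0$, then $\mathrm{sig}(i\Omega-\omega E)=-\mathrm{sig}\,(i\Phi_J(i\omega))$.*

*Proof.* Consider

$$\Gamma(s)=\begin{bmatrix}Q&sI+A^T&0\\sI-A&0&B\\0&-B^T&-\Theta\end{bmatrix},$$

and let $\Gamma_0(s)$ be its leading $2n\times2n$ block. The Schur complement of $-\Theta$ is $sE+\Omega=E(sI-H)$, and that of $\Gamma_0(s)$ is $-\Phi_J(s)$. Computing $\det\Gamma$ in these two ways gives the formula for $\chi$, which also appears in [3].

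The matrix $i\Gamma(i\omega)$ is Hermitian. Both $i\Theta$ and $i\Gamma_0(i\omega)$ have signature zero, the latter because it is nonsingular and has a zero diagonal block of half its size. Additivity of the signature over Schur complements gives the last assertion.

If $A$ is nonsingular, the two Schur complement formulas for $\mathrm{Pf}\,\Gamma(0)$ give

$$\mathrm{Pf}\,\Omega=\mathrm{Pf}\,\Gamma_0(0)\;\mathrm{Pf}\,\Phi_J(0)=(-1)^{n/2}\det A\;\mathrm{Pf}\,\Phi_J(0).$$

For general $A$, apply this to $A-tI$ with $a(t)\neq0$. We obtain $\psi(t)=(-1)^{n/2}\mathrm{Pf}\,\Omega_t$, where $\Omega_t$ is formed from $(A-tI,B,C)$. The right side is a polynomial in $t$, and $\Omega_0=\Omega$. ∎

### C. Invariant Lagrangian Subspaces

Give $\mathbb R^{2n}$ the symmetric form $v^TEw$, for which $H$ is skew-adjoint. A subspace is *isotropic* if the form vanishes on it, and *Lagrangian* if it also has dimension $n$. "Invariant" will mean $H$-invariant. A Lagrangian subspace $L=\mathrm{Im}\,V$ equals $L^\perp$, so it is invariant exactly when $V^T\Omega V=0$. In that case, let $p_L$ be the characteristic polynomial of $H|_L$. Put

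$$k(L)=\dim L\cap(\mathbb R^n\times0),\qquad l(L)=\dim L\cap(0\times\mathbb R^n).$$

The Lagrangian subspaces with $l=0$ are the graphs $\mathrm{Im}\begin{bmatrix}I\\X\end{bmatrix}$ of skew-symmetric matrices, and for these $k=\dim\ker X$. A graph is invariant exactly when (3) holds, and $H|_L$ is then similar to $A-SX$. Thus **$G$ is realizable if and only if some invariant Lagrangian subspace has $k=l=0$.**

A state transformation $T$ acts on $\mathbb R^{2n}$ by $\mathrm{diag}(T,T^{-T})$ and preserves all these notions. Passing to the *dual triple* $(-A^T,C^T,B^T)$ replaces $H$ by $EHE$ and $L$ by $EL$, and so exchanges $k$ and $l$.

**Lemma 2.** *Let $L$ be Lagrangian, with $k=k(L)$, $l=l(L)$ and $r=n-k-l$. After a state transformation, $L=\mathrm{Im}\,V$ with*

$$V=\begin{bmatrix}\mathrm{diag}(I_k,0_l,I_r)\\ \mathrm{diag}(0_k,I_l,Y)\end{bmatrix}, \tag{7}$$

*where $Y$ is nonsingular and skew-symmetric. In particular, $k\equiv l \pmod 2$. If $L$ is invariant, then*

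$$\chi(s)=p_L(s)p_L(-s),\qquad \psi(0)=(-1)^{l}\,p_L(0). \tag{8}$$

*Proof.* Let $\mathcal X$ be the projection of $L$ on the first component. It has dimension $n-l$. By isotropy and a dimension count, $(0,z)\in L$ exactly when $z$ annihilates $\mathcal X$. Hence $(x',x)\mapsto x'^Tz$, where $(x,z)\in L$, is a well-defined skew form on $\mathcal X$. Its radical is $\{x:(x,0)\in L\}$.

Choose a basis of $\mathbb R^n$ whose first $k$ vectors span the radical and whose last $r$ vectors complete these to a basis of $\mathcal X$. This gives (7), and $r$ must be even.

Now put

$$V'=\begin{bmatrix}\mathrm{diag}(0_k,I_l,0_r)\\ \mathrm{diag}(I_k,0_l,I_r)\end{bmatrix},\qquad U=[\,V\;\;V'\,].$$

Then $U^TEU=E$ and $\det U=(-1)^l$. If $HV=VH_L$, we have

$$U^T(sE+\Omega)U=\begin{bmatrix}0&sI+H_L^T\\sI-H_L&*\end{bmatrix}.$$

Taking determinants gives the first identity in (8). Taking Pfaffians at $s=0$ gives $(-1)^l\,\mathrm{Pf}\,\Omega=(-1)^{n/2}\det H_L$, which is the second by Lemma 1. ∎

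**Lemma 3.** *An invariant Lagrangian subspace exists if and only if $\mathrm{sig}\,(i\Phi_J(i\omega))=0$ for all but finitely many real $\omega$.*

*Proof.* By Lemma 1, we may work with the Hermitian form $h_\omega=iE(i\omega I-H)$ at the points where it is nonsingular. It vanishes on the complexification of an invariant Lagrangian subspace. So its signature is zero if such a subspace exists.

For the converse, let $L$ be maximal among invariant isotropic subspaces. Since $i\omega I-H$ maps the complexification of $L$ onto itself, the $h_\omega$-orthogonal complement of that subspace is the complexification of $L^\perp$. Passing to $L^\perp/L$ therefore preserves the signature of $h_\omega$.

Suppose that this quotient is nonzero. It has no nonzero invariant isotropic subspace. The radical of an invariant subspace is invariant and isotropic, so all its invariant subspaces are nondegenerate. Thus it is an orthogonal sum of minimal invariant subspaces, which are lines or planes.

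On a line, $H=0$. A plane must be definite, since the isotropic lines of an indefinite plane are invariant under every skew-adjoint map. Each summand therefore has a basis with Gram matrix $\sigma I$, $\sigma=\pm1$, in which $H=0$ or $H=\mu J$ with $\mu>0$. We set $\mu=0$ for a line.

Summands with the same $\mu$ have the same $\sigma$, since otherwise their diagonal would be invariant and isotropic. For $\omega>0$, a summand of dimension $d$ contributes $0$ to $\mathrm{sig}\,h_\omega$ if $\omega<\mu$, and $-\sigma d$ if $\omega>\mu$. The signature is thus nonzero just above the smallest $\mu$, a contradiction. Hence $L=L^\perp$. ∎

We will use two further observations. First, suppose that the even polynomial $\chi$ has only simple zeros. Eigenvectors of $H$ for $\lambda$ and $\mu$ are then orthogonal exactly when $\lambda+\mu\ne0$. Hence, over $\mathbb R$ or $\mathbb C$, the invariant Lagrangian subspaces are the spaces $\ker p(H)$, where $p$ is monic over that field and $p(s)p(-s)=\chi(s)$.

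Second, for $\mathcal I\subseteq\{1,\dots,n\}$, let

$$L_{\mathcal I}=\{(x,z):x_j=0\text{ for }j\in\mathcal I,\ z_j=0\text{ for }j\notin\mathcal I\}.$$

Write $R[\mathcal I]$ for a principal submatrix, the empty matrix being nonsingular. For any $n\times n$ matrices $R$ and $P$,

$$\dim\Big(L_{\mathcal I}\cap\mathrm{Im}\begin{bmatrix}R\\I\end{bmatrix}\Big)=\dim\ker R[\mathcal I],\qquad \dim\Big(L_{\mathcal I}\cap\mathrm{Im}\begin{bmatrix}I\\P\end{bmatrix}\Big)=\dim\ker P[\mathcal I^c]. \tag{9}$$

## III. MAIN RESULTS

The theorem of [3] is stated under the following assumptions.

- **A1.** $A$ is Hurwitz.
- **A2.** The spectra of $A$ and $H$ are disjoint.

It asks for a factorization $\Phi_J=N^\sim\Theta N$ in which $N$ is stable, $N(\infty)=I$, and $N$ and $N^{-1}$ share no pole. We impose neither A1 nor A2.

### A. A J-Spectral Factorization Problem

Fix distinct positive numbers $t_1,\dots,t_n$ that are not poles of $G$.

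**Definition 2.** An $n_u\times n_u$ rational matrix $N$ is an *admissible J-spectral factor* if:

- **D1.** $\Phi_J=N^\sim\Theta N$;
- **D2.** $N(\infty)=I$;
- **D3.** $\begin{bmatrix}N\\G\end{bmatrix}$ has McMillan degree $n$;
- **D4.** the following block Pick matrix has rank $n$:

$$\Pi=\left[\frac{\Theta-N(t_j)^T\Theta N(t_h)-G(t_j)^T\Theta G(t_h)}{t_j+t_h}\right]_{j,h=1}^n .$$

By D3, every pole of $N$ is a pole of $G$, so $\Pi$ is defined.

**Theorem 2.** *Let $G$ be a strictly proper $n_y\times n_u$ transfer function matrix of McMillan degree $n$, with $n,n_u,n_y$ even. Then $G$ is realizable if and only if it has an admissible J-spectral factor. More precisely,*

$$X\mapsto N(s)=I+\Theta B^TX(sI-A)^{-1}B \tag{10}$$

*is a bijection from the skew-symmetric solutions of (3) onto the matrices satisfying D1–D3, and $\mathrm{rank}\,\Pi=\mathrm{rank}\,X$.*

*Proof.* By Theorem 1, it is enough to prove the second statement. Put $W(s)=(sI-A)^{-1}B$ and $\mathcal W=[W(t_1)\ \cdots\ W(t_n)]$. If $\xi^T\mathcal W=0$, then the polynomial row $a(s)\xi^TW(s)$ has degree less than $n$ and has $n$ zeros. It therefore vanishes, and controllability gives $\xi=0$. Thus $\mathcal W$ has full row rank.

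*Necessity.* Let $X$ be a skew-symmetric solution of (3), and put $K=\Theta B^TX$ and $N=I+KW$. Then

$$\Theta K=-B^TX,\qquad K^T\Theta=-XB,\qquad K^T\Theta K+Q=-A^TX-XA.$$

Expanding and using $B=(sI-A)W(s)$, we obtain

$$\Theta-N(s)^T\Theta N(t)-G(s)^T\Theta G(t)=(s+t)\,W(s)^TXW(t). \tag{11}$$

Setting $s=-t$ gives D1, and D2 is clear. The matrix in D3 has a realization of order $n$ and contains $G$, so D3 holds. Also, (11) gives $\Pi=\mathcal W^TX\mathcal W$. Hence $\mathrm{rank}\,\Pi=\mathrm{rank}\,X$, and $N$ determines $X$.

*Sufficiency.* Let $N$ satisfy D1–D3. A minimal realization of the matrix in D3 contains a realization of $G$ of order $n$, which is similar to $(A,B,C)$. So $N=I+KW$ for some $K$. Put $\bar Q=K^T\Theta K+Q$. Condition D1 says that

$$\Theta KW+W^\sim K^T\Theta+W^\sim\bar QW=0.$$

The left side is the transfer function of

$$\mathcal A=\begin{bmatrix}A&0\\-\bar Q&-A^T\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}B\\-K^T\Theta\end{bmatrix},\qquad \mathcal C=[\,\Theta K\;\;B^T\,].$$

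Hence $\mathcal C$ vanishes on the reachable subspace $\mathcal V$ of $(\mathcal A,\mathcal B)$. Controllability of $(A,B)$ shows that $\mathcal V$ projects onto the first component. If $(0,z)\in\mathcal V$, then $B^T(-A^T)^hz=0$ for all $h\ge0$, so $z=0$. Thus $\mathcal V$ is the graph of a matrix $X$. The inclusions $\mathcal A\mathcal V\subseteq\mathcal V$ and $\mathrm{Im}\,\mathcal B\subseteq\mathcal V\subseteq\ker\mathcal C$ give

$$A^TX+XA+\bar Q=0,\qquad XB=-K^T\Theta,\qquad \Theta K+B^TX=0.$$

It follows that $\Sigma=X+X^T$ satisfies $A^T\Sigma+\Sigma A=0$ and $\Sigma B=0$. Then $\Sigma A^hB=0$ for all $h$, so $\Sigma=0$. Finally, $K=\Theta B^TX$ and $K^T\Theta K=-XSX$. Therefore $X$ solves (3), and $N$ is given by (10). ∎

The poles of $N$ in (10) are eigenvalues of $A$. Those of $N^{-1}$ are eigenvalues of $A-SX$, and hence of $H$. Under A1 and A2, Theorem 2 therefore contains the necessity part of [3, Theorem 4].

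### B. Frequency Response Condition

We now eliminate the unknown factor. Consider the following conditions on $G$.

- **F1.** The Hermitian matrix $i\big(\Theta-G(i\omega)^\dagger\Theta G(i\omega)\big)$ has signature zero for all but finitely many real $\omega$.
- **F2.** Either $\psi(0)>0$, or $\chi$ has a real zero.

For stable $G$, the inequality $\psi(0)>0$ simply reads $\mathrm{Pf}\,\Phi_J(0)>0$.

**Definition 3.** We call $G$ *approximately realizable* if there are realizable $n_y\times n_u$ transfer function matrices $G_\nu$, of McMillan degree at most $n$, such that $G_\nu(s)\to G(s)$ whenever $s$ is not a pole of $G$.

The approximating systems thus use no additional noises and no additional oscillators.

**Theorem 3.** *Let $G$ be as in Theorem 2. Then $G$ is approximately realizable if and only if F1 and F2 hold. If these conditions hold and $G$ is stable, the $G_\nu$ can be chosen stable, with $\|G_\nu-G\|_\infty\to0$.*

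In particular, every realizable $G$ satisfies F1 and F2.

*Proof. Necessity.* Let $G_\nu$ be as in Definition 3.

**Claim 1.** *For large $\nu$, the $G_\nu$ have minimal realizations of order $n$ that converge to $(A,B,C)$.*

We use the Loewner construction [13]. Choose distinct real numbers $s_1,\dots,s_n$, different from the $t_h$ and from the poles of $G$. Let $\mathcal O$ be the block column with entries $C(s_jI-A)^{-1}$. It has full column rank, by the argument used for $\mathcal W$. The resolvent identity gives

$$(\mathcal O\mathcal W)_{jh}=\frac{G(s_j)-G(t_h)}{t_h-s_j},\qquad (\mathcal OA\mathcal W)_{jh}=\frac{s_jG(s_j)-t_hG(t_h)}{t_h-s_j}.$$

The blocks of $\mathcal OB$ and $C\mathcal W$ are values of $G$. Fix $U_1,U_2$ with $U_1\mathcal O=I=\mathcal WU_2$.

Form $\mathcal O_\nu,\mathcal W_\nu$ from a minimal realization $(A_\nu,B_\nu,C_\nu)$ of $G_\nu$. Then $M_\nu=U_1\mathcal O_\nu\mathcal W_\nu U_2\to I$. For large $\nu$, this realization therefore has order $n$, and $\mathcal W_\nu U_2$ is nonsingular. Changing the state basis by this matrix gives

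$$\big(M_\nu^{-1}U_1\mathcal O_\nu A_\nu\mathcal W_\nu U_2,\;\;M_\nu^{-1}U_1\mathcal O_\nu B_\nu,\;\;C_\nu\mathcal W_\nu U_2\big),$$

which tends to $(A,B,C)$. The claim follows.

For these realizations, $H_\nu\to H$. Each $H_\nu$ has an invariant Lagrangian subspace $L_\nu$ with $l=0$. Along a subsequence, orthonormal bases of the $L_\nu$ converge to a basis of an invariant Lagrangian subspace $L$ of $H$, and $p_{L_\nu}\to p_L$. Lemma 3 gives F1. Lemmas 1 and 2 give

$$\psi(0)=\lim\psi_\nu(0)=\lim p_{L_\nu}(0)=p_L(0).$$

If $\chi$ has no real zero, its monic factor $p_L$ is positive on $\mathbb R$. This proves F2.

*Sufficiency.* Assume F1 and F2.

**Claim 2.** *There is an invariant Lagrangian subspace with $k$ and $l$ even.*

Lemma 3 provides an invariant Lagrangian subspace $L$. If $\chi$ has no real zero, then $\psi(0)$ and $p_L(0)$ are both positive, and $l(L)$ is even by (8).

Otherwise, $H|_L$ has a real eigenvalue, so $L$ contains an invariant hyperplane $L_0$. The nondegenerate plane $L_0^\perp/L_0$ has exactly two isotropic lines, and both are invariant. They lift to invariant Lagrangian subspaces $L$ and $L'$.

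Put $\mathcal U=0\times\mathbb R^n$. The space $L_0^\perp\cap\mathcal U=(L_0+\mathcal U)^\perp$ has dimension $1+\dim(L_0\cap\mathcal U)$. Its image in $L_0^\perp/L_0$ is therefore exactly one of the two isotropic lines. Hence $l(L)$ and $l(L')$ differ by one, and one of them is even. Since $k\equiv l\pmod2$, the claim follows.

**Claim 3.** *Suppose that a triple has an invariant Lagrangian subspace with $k\ge2$. Then there are arbitrarily close triples of the same dimensions having an invariant Lagrangian subspace with smaller $k$ and the same $l$.*

Use the coordinates of (7), and partition $A,S,Q$ and $C=[C_1\ C_2\ C_3]$ accordingly. For a skew-symmetric $k\times k$ matrix $Z$, put

$$V_Z=\begin{bmatrix}\mathrm{diag}(I_k,0_l,I_r)\\ \mathrm{diag}(Z,I_l,Y)\end{bmatrix}.$$

Its image is Lagrangian, with the same $l$ and with $\dim\ker Z$ in place of $k$. The first block column of the skew-symmetric matrix $V_Z^T\Omega V_Z$ vanishes exactly when

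$$C_1^T\Theta C_1+A_{11}^TZ+ZA_{11}-ZS_{11}Z=0, \tag{12}$$

$$A_{21}=S_{21}Z,\qquad YA_{31}=YS_{31}Z-A_{13}^TZ-C_3^T\Theta C_1. \tag{13}$$

The blocks outside the first block row and column do not involve $Z,C_1,A_{11},A_{21}$ or $A_{31}$. We change only these matrices, so those blocks remain zero. Since $Y$ is nonsingular, (13) determines $A_{21}$ and $A_{31}$ continuously from $Z$ and $C_1$. It thus suffices to solve (12) with $Z\ne0$, arbitrarily close to the given solution, at which $Z=0$ and $C_1^T\Theta C_1=0$.

If $C_1=0$, first replace it by a small matrix of rank one. This preserves $C_1^T\Theta C_1=0$. We can now choose $w$ with $c=C_1^T\Theta w\ne0$. Since $w^T\Theta w=0$, for every $d\in\mathbb R^k$ we have

$$(C_1+\varepsilon wd^T)^T\Theta(C_1+\varepsilon wd^T)=\varepsilon(cd^T-dc^T).$$

Consider the map $\mathcal L(Z)=A_{11}^TZ+ZA_{11}$ on skew-symmetric matrices. If it is singular, take $Z_0\neq0$ in its kernel and $d=0$. Otherwise, take $d$ linearly independent of $c$, which is possible as $k\ge2$, and put $Z_0=-\mathcal L^{-1}(cd^T-dc^T)$. In both cases,

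$$Z_0\ne0,\qquad \mathcal L(Z_0)+cd^T-dc^T=0.$$

Substitution now shows that (12) holds exactly for

$$Z=\varepsilon Z_0,\qquad C_1'=C_1+\varepsilon wd^T,\qquad A_{11}'=A_{11}+\tfrac12S_{11}Z.$$

Taking $\varepsilon\ne0$ small proves the claim.

Applied to the dual triple, Claim 3 lowers $l$ when $l\ge2$ and leaves $k$ unchanged. Both operations keep $k$ and $l$ even, since $k\equiv l\pmod 2$. Starting from Claim 2, finitely many arbitrarily small perturbations therefore lead to $k=l=0$.

Minimality is an open condition, so the resulting transfer function matrices are realizable and have degree $n$. Their realizations converge to $(A,B,C)$, which gives the convergence in Definition 3. If $A$ is Hurwitz, it also gives eventual stability and convergence in the $H^\infty$ norm. ∎

### C. Exact Realizability in the Generic Case

**Definition 4.** We call $G$ *regular* if it has no pole on the imaginary axis, the zeros of $\chi$ are simple, and each of the $2^n$ complex invariant Lagrangian subspaces has $k\le1$ and $l\le1$.

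**Theorem 4.** *Fix positive even integers $n,n_u,n_y$.*

*(a) There is a nonzero polynomial in the entries of $(A,B,C)$ that vanishes at every minimal triple whose transfer function is not regular.*

*(b) A regular $G$ is realizable if and only if F1 and F2 hold. For such $G$, condition F1 is equivalent to*

$$\det\big(\Theta-G(i\omega)^\dagger\Theta G(i\omega)\big)>0\quad\text{for all real }\omega. \tag{14}$$

*(c) For regular $G$, the nonsingular skew-symmetric solutions of (3) correspond bijectively to the real monic polynomials $p$ with*

$$p(s)p(-s)=\chi(s),\qquad p(0)=\psi(0). \tag{15}$$

*The graph of the solution is $\ker p(H)$. Let $\chi$ have $\rho$ positive zeros and $\gamma$ zeros in the open first quadrant. If $G$ is realizable, the number of solutions is $2^{\rho+\gamma-1}$ when $\rho\ge1$, and $2^\gamma$ when $\rho=0$.*

*Proof.* (a) Consider four sets of complex triples, defined respectively by the following properties:

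1. $\det(sI-H)$ has a multiple zero;
2. $a(s)$ and $a(-s)$ have a common zero;
3. some invariant Lagrangian subspace has $l\ge2$;
4. some invariant Lagrangian subspace has $k\ge2$.

Their union contains all non-regular triples. The first two sets are algebraic. So are the last two, because the conditions on the pair (triple, subspace) are algebraic and projection along a complex Grassmannian is Zariski closed [14]. It remains to show that each set is proper.

Take $A=\mathrm{diag}(1,\dots,n)$ and $C=0$, and let row $j$ of $B$ be $(1,j,0,\dots,0)$. This triple lies outside the first two sets. Put $R_{jh}=(j-h)/(j+h)$. Then $AR+RA=-S$, so

$$H=T^{-1}\mathrm{diag}(A,-A)\,T,\qquad T=\begin{bmatrix}I&R\\0&I\end{bmatrix}.$$

The invariant Lagrangian subspaces are the $T^{-1}L_{\mathcal I}$, and by (9) they have $l=\dim\ker R[\mathcal I]$. For even $|\mathcal I|$, Schur's Pfaffian identity [15] gives

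$$\mathrm{Pf}\,R[\mathcal I]=\prod_{j<h,\;\,j,h\in\mathcal I}\frac{j-h}{j+h}\ne0,$$

so $l=0$. For odd $|\mathcal I|$, deleting one index leaves a nonsingular matrix, so $l\le1$. The triple thus lies outside the third set, and its dual lies outside the fourth.

A nonzero complex polynomial therefore vanishes on all four sets. Its real or imaginary part has the required property.

(b) Necessity follows from Theorem 3. Under F1 and F2, Claim 2 gives a subspace with $k$ and $l$ even. Regularity forces $k=l=0$, so $G$ is realizable.

Next, F1 gives $\chi(s)=p(s)p(-s)$ with $p$ real, by Lemmas 2 and 3. A zero of $\chi$ on the imaginary axis would then be multiple. Hence

$$|a(i\omega)|^2\det\Phi_J(i\omega)=|p(i\omega)|^2>0,$$

which is (14). Conversely, (14) makes the signature of $i\Phi_J(i\omega)$ constant, and its value at infinity is zero.

(c) The real invariant Lagrangian subspaces are the spaces $\ker p(H)$ with $p$ real and monic and $p(s)p(-s)=\chi(s)$. Since $\chi$ is even and has simple zeros, $p(0)\ne0$. By (8), $l$ is even exactly when $p(0)=\psi(0)$. By regularity, this is equivalent to $k=l=0$.

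If $G$ is realizable, $\chi$ has no zero on the imaginary axis, so the first equation in (15) has $2^{\rho+\gamma}$ real monic solutions. Each has $p(0)=\pm\psi(0)$. If $\rho\geq1$, changing the choice from one fixed pair of real zeros reverses the sign of $p(0)$, so exactly half satisfy (15). If $\rho=0$, they all have the same value at zero. ∎

### D. Computational Complexity

The next result shows that the exceptional set contains a hard problem.

**Theorem 5.** *Let $G$ be given by a minimal triple with rational entries, with $n,n_u,n_y$ part of the input. Approximate realizability can be decided in polynomial time. Realizability is NP-hard, even for triples having all of the following properties:*

- *A1, A2, F1 and F2 hold;*
- *$n_u=n_y=2n$ and $\|G\|_\infty<1/2$;*
- *some stable $N$ with stable inverse satisfies D1–D3.*

*Proof.* By Lemma 1, F2 requires one Pfaffian and a real root test. For F1, it suffices to find the signature of $i\Omega-\omega E$ at one rational point of each interval cut out by the real zeros of $\chi(i\omega)$. Exact linear algebra and real root isolation perform these steps in polynomial time [16].

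For hardness, we start from satisfiability of formulas in conjunctive normal form of the following kind. Each clause has two or three literals, on distinct variables, and each variable occurs twice positively and once negatively.

This problem is NP-hard by the copying argument of [17], which we recall. Take a 3-SAT formula with three distinct variables in each clause, and list every clause twice. Replace the occurrences of each variable by separate copies, linked by a cycle of implications. Each copy then occurs three times and with both signs. Negate it throughout if necessary.

Number the literal occurrences $1,\dots,m$. Put $n=2m$ and assign two consecutive coordinates to each occurrence. We identify a set of occurrences with its set of coordinates.

Define skew-symmetric $n\times n$ matrices $R_0$ and $P_0$ as follows. The matrix $R_0$ is block diagonal when occurrences are grouped by variable. With the negative occurrence listed last, each block is

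$$\begin{bmatrix}J&J+M&J\\J-M^T&J&J\\J&J&J\end{bmatrix},\qquad M=\begin{bmatrix}0&1\\0&0\end{bmatrix}.$$

The matrix $P_0$ is block diagonal when occurrences are grouped by clause. A clause of length $q$ has the block $(qI_q-\mathbf 1\mathbf 1^T)\otimes J$, where $\mathbf 1$ is the vector of ones.

**Claim 4.** *The formula is satisfiable if and only if $R_0[\mathcal I]$ and $P_0[\mathcal I^c]$ are both nonsingular for some set $\mathcal I$ of occurrences.*

In a block of $R_0$, a single occurrence gives $J$, and the two positive occurrences give a matrix with Pfaffian $-1$. Two opposite occurrences give a $4\times4$ matrix of rank two, and the whole block has rank at most four. Thus $R_0[\mathcal I]$ is nonsingular exactly when $\mathcal I$ contains no opposite literals.

The matrix $qI_q-\mathbf 1\mathbf 1^T$ is singular, and its proper principal submatrices are positive definite. Thus $P_0[\mathcal I^c]$ is nonsingular exactly when $\mathcal I$ meets every clause. The claim follows.

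We now construct a system. For $0<\varepsilon\le1/(100n)$, put $R=\varepsilon R_0$, $P=\varepsilon P_0$, and

$$\Lambda=\mathrm{diag}(-I_2+jJ)_{j=1}^m,\qquad H_0=\mathrm{diag}(\Lambda,-\Lambda^T),$$

$$T=\begin{bmatrix}I&R\\P&I\end{bmatrix}\begin{bmatrix}I&0\\0&(I-PR)^{-1}\end{bmatrix},\qquad H=T^{-1}H_0T.$$

Multiplication gives $T^TET=E$. Hence $EH=T^TEH_0T$ is skew-symmetric, and $H$ has the form (4) for some $A$ and some skew-symmetric $S,Q$.

Let $B$ have the columns of $I/2$ in its odd positions and those of $-S$ in its even positions. Define $C^T$ in the same way from $I/2$ and $-Q$. Then $B\Theta B^T=S$ and $C^T\Theta C=Q$. The triple is minimal because $B$ and $C$ have rank $n$.

The eigenvalues of $H_0$ are the distinct numbers $\pm1\pm ij$, $1\le j\le m$. The real invariant Lagrangian subspaces of $H$ are therefore the $T^{-1}L_{\mathcal I}$, with $\mathcal I$ a set of occurrences. By (9), they have

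$$l=\dim\ker R_0[\mathcal I],\qquad k=\dim\ker P_0[\mathcal I^c].$$

By Claim 4, $G$ is realizable exactly when the formula is satisfiable.

It remains to secure the listed properties. We have $\|R_0\|,\|P_0\|\le4$ and $\|H_0\|\le n$. Consequently,

$$\|T-I\|\le5\varepsilon,\qquad \|H-H_0\|\le\frac{10n\varepsilon}{1-5\varepsilon}<\frac14 .$$

So $A-\Lambda$, $S$ and $Q$ have norm less than $1/4$. The matrix $\Lambda$ is normal, with spectrum on $\mathrm{Re}\,s=-1$. Hence $A$ is Hurwitz and $\|(i\omega I-A)^{-1}\|\le4/3$. Since $\|B\|^2,\|C\|^2\le5/16$, we obtain $\|G\|_\infty\le5/12$.

The choice $\mathcal I=\emptyset$ has $l=0$. It gives a skew-symmetric solution $X$, possibly singular, with $A-SX$ similar to $\Lambda$. The factor (10) and its inverse are therefore stable. Lemma 3 gives F1, and (8) gives $\psi(0)=\det\Lambda>0$.

For A2, it suffices to ensure that no eigenvalue $\lambda$ of $\Lambda$ is an eigenvalue of $A$. Block inversion gives $A=(I-RP)^{-1}(\Lambda+R\Lambda^TP)$. We therefore need $f_\lambda(\varepsilon^2)\ne0$, where

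$$f_\lambda(\tau)=\det\big(\lambda I-\Lambda-\tau R_0(\lambda I+\Lambda^T)P_0\big).$$

Let $v$ be a unit eigenvector of $\Lambda$ for $\lambda$. It is supported on one occurrence, whose clause has length $q\geq2$. No other occurrence shares both its variable and its clause. Since $\Lambda^Tv=\bar\lambda v$, it follows that

$$v^\dagger R_0(\lambda I+\Lambda^T)P_0v=-(q-1)(\lambda+\bar\lambda)=2(q-1)\neq0.$$

The eigenvalue $\lambda$ is simple and $\Lambda$ is normal, so $f_\lambda'(0)$ is a nonzero multiple of this number. Each of the $n$ polynomials $f_\lambda$ is thus nonzero and has degree at most $n$.

Hence one of the values $\varepsilon=1/(100n+h)$, $h=0,\dots,n^2$, gives A2. Such a value can be found by computing resultants. All matrices have rational entries of polynomial bit length, so the reduction runs in polynomial time. ∎

Unsatisfiable formulas give non-realizable systems that satisfy A1 and A2 and have a stable, stably invertible factor of degree $n$. So condition D4 cannot be omitted from Theorem 2, even under the assumptions of [3].

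## IV. EXAMPLES

### A. Example 1

For $\kappa\ne0$, take $A=\mathrm{diag}(-1,-6)$, $B=I$ and $C=\mathrm{diag}(1,\kappa)$. Then

$$G(s)=\mathrm{diag}\Big(\frac1{s+1},\frac{\kappa}{s+6}\Big),\qquad \Phi_J=\begin{bmatrix}0&\varphi\\-\varphi^\sim&0\end{bmatrix},\qquad \varphi(s)=\frac{s^2+5s+\kappa-6}{(s-1)(s+6)}.$$

Every skew-symmetric $2\times2$ matrix has the form $X=xJ$, and (3) becomes $x^2-7x+\kappa=0$. Thus $G$ is realizable exactly when $\kappa\le49/4$.

*1) J-Spectral Factorization.* Let $\kappa=13$, so that $G$ is not realizable. The eigenvalues of $H$ are $(\pm5\pm i\sqrt3)/2$, so A1 and A2 hold. Nevertheless,

$$N(s)=\mathrm{diag}\Big(\frac{s-2}{s+1},\;\frac{s^2+5s+7}{(s+2)(s+6)}\Big)$$

satisfies $N^\sim\Theta N=\Phi_J$ and $N(\infty)=I$. Its poles are $-1,-2,-6$, while those of $N^{-1}$ are $2$ and $(-5\pm i\sqrt3)/2$.

All conditions of [3, Definition 3] are met, so the sufficiency part of [3, Theorem 4] is false as stated. This factor has degree three, contrary to Claim 1 in the proof given there. Condition D3 excludes it.

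*2) Frequency Response Condition.* Condition F1 holds for every $\kappa$, since $\Phi_J$ has zero diagonal. Also,

$$\chi(s)=(s^2+5s+\kappa-6)(s^2-5s+\kappa-6),\qquad \psi(0)=6-\kappa.$$

Hence F2 holds exactly when $\kappa\le49/4$, in agreement with the direct calculation. Three values are of interest.

- For $\kappa=13$, the inequality (14) holds, but $G$ is not even approximately realizable.
- For $\kappa=12$, the stable subspace has $p_L(s)=(s+2)(s+3)$, so $p_L(0)=-\psi(0)$ and it is not a graph. The solutions of (15) are $(s-2)(s+3)$ and $(s+2)(s-3)$, which give $X=3J$ and $X=4J$. Failure of the stable subspace, which is the test used in [3, Example 2], therefore does not rule out realizability.
- For $\kappa=6$, $G$ is realizable and satisfies A1 and A2, but $\det\Phi_J(0)=0$. So (14), stated as a necessary condition in [3, Corollary 1], can fail when $G$ is not regular.

### B. Example 2

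Consider

$$A=\begin{bmatrix}-1&0\\1&-2\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad C=\begin{bmatrix}0&1\\ \varepsilon&0\end{bmatrix},\quad G_\varepsilon(s)=\begin{bmatrix}\frac1{(s+1)(s+2)}&0\\ \frac{\varepsilon}{s+1}&0\end{bmatrix}.$$

The realization is minimal for every $\varepsilon$. The only skew-symmetric solution of (3) is $X=-\varepsilon J/3$. Hence $G_\varepsilon$ is realizable for $\varepsilon\ne0$, while $G_0$ is only approximately realizable. At $\varepsilon=0$ we have $\Phi_J=\Theta$ and $\psi(0)=2$, so F1 and F2 hold. The factor $N=I$ satisfies D1–D3, but its Pick matrix is zero.

## V. CONCLUSION AND FUTURE WORK

### A. Conclusion

For a strictly proper transfer function matrix of even size and degree, a minimal quantum realization with only direct feedthrough noise exists exactly when there is an admissible J-spectral factor. Conditions F1 and F2 characterize approximate realizability for every such matrix, and exact realizability for every regular one. They can be tested in polynomial time, while the exact problem with an unrestricted number of channels is NP-hard.

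### B. Future Work

The number of channels in our reduction grows with $n$. We have not determined the complexity of exact realizability for fixed $n_u$ and $n_y$. It would also be useful to bound the coupling strengths needed for a prescribed accuracy in Theorem 3, since the Riccati solutions of the approximating systems may become ill-conditioned or unbounded.
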